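\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,fullpage,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\RR}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\Sym}{\mathrm{Sym}_d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\trivec}{trivec}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Two-sample Precision Matrix Inference with Fewer Variables than Observations: A Reduction to the Gaussian Sequence Model through Tilted Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

The precision matrix encodes the conditional dependence structure of a Gaussian vector, and the difference of two such matrices describes how a network changes. Existing procedures treat estimates of this difference as approximately normal, and justify this one statistic at a time. We prove a reduction that covers all statistics at once. Suppose the data are Gaussian, the ratio of the dimension $d$ to the sample size $n$ stays below a constant less than one, and the eigenvalues of the precision matrix are at most a known $\omega_+$. No sparsity is assumed. We construct a randomized estimator whose $d(d+1)/2$ entries are jointly within total variation $Ce^{-cn}$ of independent normal variables centred at the truth. The off-diagonal variance may be any fixed factor above $\omega_+^2/(n^{1/3}-d^{1/3})^3$. Conversely, if the eigenvalues are at least $\omega_-$, then $n$ observations can be regenerated, with exponentially small error, from a Gaussian matrix whose variance is a fixed factor below $\omega_-^2/(n^{1/3}+d^{1/3})^3$. Both constants are asymptotically optimal among procedures whose error decays faster than every power of $n$. It follows that any combination of $(s_0,p)$-norm tests has size at most the nominal level plus an exponentially small term. For differences of spectral norm at most $r<\omega_+/2$, every decision problem with bounded loss has, up to such a term, a minimax risk between those of two sequence models with comparable noise levels. When $d/n\to\infty$, no such estimator with variance of order $1/n$ exists, even for graphs with one edge.

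\section{Introduction}

In a Gaussian graphical model, two variables are joined by an edge when the corresponding entry of the precision matrix $\Omega$ is nonzero. Estimation and entrywise inference for one sparse graph are well developed \cite{MB,Liu,Ren,JvdG}. Many studies instead compare two populations, and the object of interest is then the differential network $\Delta=\Omega_1-\Omega_2$ \cite{ZCL,XCC,KLK}. The first question is whether
\begin{equation}\label{H0}
\mathbf H_0:\ \Omega_1=\Omega_2 .
\end{equation}
Later questions concern the size, shape and location of the change.

For covariance matrices, sum-of-squares tests \cite{LC} are designed for dense changes and maximum tests \cite{CLX} for sparse ones. For precision matrices, Xia, Cai and Cai \cite{XCC} gave a maximum test. Zhang, He, Zhou and Zhang \cite{ZHZZ} combined the $(s_0,p)$-norms of \cite{ZZZL} in order to cover both kinds of change. Their theory needs sparse precision matrices and $s_0^2\log d=o(n^{1/7})$. Other normal approximations treat $\ell_p$-norms \cite{GF}, order statistics \cite{Ding} or maxima of direct estimates of $\Delta$ \cite{KLK}. Each result is tied to one family of statistics.

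These methods imitate the Gaussian sequence model, in which each entry of $\Delta$ is observed with independent normal noise. In that model calibration is exact, and optimal procedures are known for many alternative patterns \cite{IS,DJ,ABDL,KP,KC}. We ask whether the two-sample problem can be converted into the sequence model itself. The direct approach needs very large samples: a Wishart matrix is close in total variation to the Gaussian matrix with the same first two moments only when $d^3=o(n)$ \cite{BDER,JL}.

In this paper we show that a randomized conversion exists for Gaussian data whenever $d\le(1-\eta)n$ for a fixed $\eta>0$, provided a bound on the largest eigenvalue of $\Omega$ is known. Given a bound on the smallest eigenvalue, the conversion can also be reversed. In the sense of Le Cam \cite{LeCam}, and after scaling by these bounds, $n$ observations are worth between
\begin{equation}\label{npm}
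n^-=(n^{1/3}-d^{1/3})^3\qquad\text{and}\qquad n^+=(n^{1/3}+d^{1/3})^3
\end{equation}
observations in the sequence model. This holds up to factors arbitrarily close to one and exponentially small errors. Neither number can be improved by a constant factor if the error is to decay faster than every power of $n$. Upper and lower bounds for $\Delta$ therefore transfer from the sequence model, including those for composite null hypotheses and for estimation.

The closest earlier results that we know of are reductions between rank-one models. Brennan and Bresler \cite{BB} use inverse Wishart matrices when $d^3=o(n)$, and Bresler and Harbuzova \cite{BH} map spiked covariance models to spiked Wigner models with smaller samples. Our conversions hold uniformly over all matrices satisfying the eigenvalue bounds. Asymptotic equivalence has a long history in other models \cite{Nus}.

Several of our ingredients are borrowed. Splitting a sufficient statistic into independent summands is the idea of data thinning \cite{thin}. Repairing a signed kernel to obtain a reduction is studied in \cite{LBP}. Lemma~\ref{mart} is a dynamic form of the known duality between characteristic polynomials of real symmetric and quaternion Gaussian matrices \cite{BrH,Des}. Lemma~\ref{ode} is a finite-particle version of Biane's description of spectral gaps under semicircular convolution \cite{Biane}.

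Section 2 gives the notation and the model. Section 3 describes the two conversions and the resulting test, and Section 4 states their properties. Section 5 evaluates the constants, and Section 6 discusses the limitations. All proofs are in the appendix.

\section{Background}

\subsection{Notation}

Let $\Sym$ be the space of real symmetric $d\times d$ matrices, with inner product $\langle A,B\rangle=\tr(AB)$, Frobenius norm $\|\cdot\|_F$ and spectral norm $\|\cdot\|$. We write $A\preceq B$ if $B-A$ is positive semidefinite. The vector $\trivec(A)$ lists the $D=d(d-1)/2$ entries below the diagonal. The norm $\|v\|_{(s_0,p)}$ is the $\ell_p$-norm of the $s_0$ entries of $v$ that are largest in absolute value.

The law $\cN(A,t)$ on $\Sym$ has density $\varphi_t(\,\cdot-A)$, where $\varphi_t(Z)\propto\exp(-\|Z\|_F^2/4t)$. Under this law the entries on and below the diagonal are independent, with variance $2t$ on the diagonal and $t$ off it. We write $\cL(\xi)$ for the law of $\xi$, $\TV$ for total variation distance, and $\Phi$ for the standard normal distribution function. A number $\eta\in(0,1)$ is fixed throughout. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\eta$.

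\subsection{General Setup}

We observe two independent samples, of sizes $n_1$ and $n_2$, from $N(0,\Omega_1^{-1})$ and $N(0,\Omega_2^{-1})$. Unknown means can be removed by an orthogonal transformation, at the cost of one observation per sample. For a single sample $X_1,\dots,X_n$ with $n\ge d$, the matrix $S=\sum_kX_kX_k^\top$ has density proportional to
\begin{equation}\label{wish}
(\det S)^{(n-d-1)/2}\exp(-\langle\Omega,S\rangle/2)\,1\{S\succ0\}.
\end{equation}

The tests in \cite{XCC,ZHZZ} form a vector of standardized estimates of $\trivec(\Delta)$ from nodewise regressions, and then approximate the law of one of its norms. The coordinates of that vector are dependent, and the dependence involves the unknown networks. Our aim is a vector $W$ whose whole law is close to $N(\trivec(\Delta)/\sigma,I_D)$ for a known $\sigma$, under the null and under the alternative.

\section{Methodology}

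\subsection{The tilted multiplier estimator}

Fix an integer $m\ge1$ and a number $t>0$. For $R\in\Sym$ and $y\in\RR^m$, put
\[
F(R,y)=\prod_{a=1}^m\det(R-y_aI),\qquad \gap(R,y)=\lambda_{\min}(R)-\max_ay_a .
\]
Let $w_t$ be the probability density on $\RR^m$ proportional to $\prod_{a<b}(y_a-y_b)^4\exp(-|y|^2/2t)$. Define
\begin{equation}\label{hdef}
h(R)=\int_{\gap(R,y)>0}F(R,y)\,w_t(y)\,dy,\qquad
\Psi(A)=\int h(A+Z)\varphi_t(Z)\,dZ .
\end{equation}
Both functions are positive. Set $\rho(A)=(\det A)^m/\Psi(A)$ for $A\succ0$, and $\rho(A)=0$ otherwise. Algorithm~\ref{alg1} draws a Gaussian multiplier matrix $Z$ tilted by $h(S+Z)$.

\begin{algorithm}[ht]
\caption{The tilted multiplier estimator}\label{alg1}
\textbf{Input:} $X_1,\dots,X_n$ with $n\ge d+3$, and a variance $\sigma^2$.\qquad \textbf{Output:} $\widetilde\Omega$.
\begin{algorithmic}[1]
\State Set $m=\lfloor(n-d-1)/2\rfloor$, $t=\sigma^{-2}$ and $S=\sum_{k\le 2m+d+1}X_kX_k^\top$.
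\State Draw $(Z,y)$ from the density proportional to $\varphi_t(Z)\,w_t(y)\,F(S+Z,y)$ on the set $\{y_1<\dots<y_m<\lambda_{\min}(S+Z)\}$.
\State Return $\widetilde\Omega=Z/t$.
\end{algorithmic}
\end{algorithm}

The density in Step 2 is explicit and log-concave. We analyse an exact draw from it. Given $S$, the matrix $Z$ has density $\varphi_t(Z)h(S+Z)/\Psi(S)$. With $R=S+Z$, it follows from \eqref{wish} that $(R,Z)$ has density proportional to
\begin{equation}\label{factor}
h(R)e^{-\langle\Omega,R\rangle/2}\cdot\varphi_t(Z-t\Omega)\cdot\rho(R-Z).
\end{equation}
Without the last factor, $Z$ would have exactly the law $\cN(t\Omega,t)$. The main work is to show that this factor can be ignored.

\subsection{Data adaptive combined test}\label{sec:test}

Apply Algorithm~\ref{alg1} independently to the two samples, with variances $\sigma_1^2$ and $\sigma_2^2$, and put
\[
W=\trivec(\widetilde\Omega_1-\widetilde\Omega_2)/\sigma,\qquad \sigma^2=\sigma_1^2+\sigma_2^2 .
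\]
We use a symmetric version of the minimum $P$-value rule of \cite{ZHZZ,ZZZL}. Let $\mathcal P$ be any countable set of pairs $(s_0,p)$ with $1\le s_0\le D$ and $1\le p\le\infty$. Set $W^0=W$, and draw $W^1,\dots,W^B$ independently from $N(0,I_D)$. For $l=0,\dots,B$, define
\[
N_{\rm ad}^l=\min_{(s_0,p)\in\mathcal P}\frac{\#\{k:\|W^k\|_{(s_0,p)}\ge\|W^l\|_{(s_0,p)}\}}{B+1},
\qquad
\widehat P_{\rm ad}=\frac{\#\{l:N^l_{\rm ad}\le N^0_{\rm ad}\}}{B+1}.
\]
We reject \eqref{H0} when $\widehat P_{\rm ad}\le\alpha$.

\subsection{Regenerating the observations}

Lower bounds need a conversion in the other direction. Algorithm~\ref{alg2} uses the same function $h$, with different values of $m$ and $t$.

\begin{algorithm}[ht]
\caption{From a Gaussian matrix to a sample}\label{alg2}
\textbf{Input:} $T\in\Sym$, a variance $\sigma^2$ and a sample size $n$.\qquad\textbf{Output:} $n$ vectors in $\RR^d$.
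\begin{algorithmic}[1]
\State Set $m=\lceil n/2\rceil$ and $t=\sigma^2$.
\State Draw $X\in\RR^{d\times2m}$ from the density proportional to
\[
k(T,X)=(2\pi)^{-dm}\exp\big(-\tfrac12\langle T,S\rangle-\tfrac t4\|S\|_F^2\big)\,h(T+tS),\qquad S=XX^\top .
\]
\State Return the first $n$ columns of $X$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical properties}

\subsection{Assumptions}

The assumptions are stated for one sample, with $n^\pm$ as in \eqref{npm}.

\medskip
\noindent\textbf{(A)} $d\le(1-\eta)n$ and $n\ge d+3$.

\medskip
\noindent\textbf{(B)} $0\prec\Omega\preceq\omega_+I$ and $\sigma^2\ge(1+\eta)\,\omega_+^2/n^-$.

\medskip
\noindent\textbf{(B)$'$} $\Omega\succeq\omega_-I$ with $\omega_->0$, and $0<\sigma^2\le(1-\eta)\,\omega_-^2/n^+$.

\medskip
Algorithm~\ref{alg1} is studied under (A) and (B), and Algorithm~\ref{alg2} under (B)$'$ alone. Neither setting restricts the sparsity or the condition number of $\Omega$.

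\subsection{Theoretical analysis}

We begin with the law of the whole matrix $\widetilde\Omega$.

\begin{theorem}\label{forward}
Under Assumptions {\rm(A)} and {\rm(B)}, the output of Algorithm~\ref{alg1} satisfies
\[
\TV\big(\cL(\widetilde\Omega),\ \cN(\Omega,\sigma^2)\big)\le Ce^{-cn}.
\]
\end{theorem}

Total variation does not increase when a statistic is applied, so no separate argument is needed for each norm.

\begin{corollary}\label{size}
Suppose both samples satisfy {\rm(A)} and {\rm(B)}, and let $n=\min(n_1,n_2)$. Then
\[
\TV\big(\cL(W),\ N(\trivec(\Delta)/\sigma,I_D)\big)\le Ce^{-cn}.
\]
For every $\mathcal P$, $B$ and $\alpha$, the test of Section~\ref{sec:test} has size at most $\alpha+Ce^{-cn}$. Its power is within $Ce^{-cn}$ of its power in the sequence model. The Benjamini--Hochberg rule at level $\alpha$, applied to the $P$-values $2\Phi(-|W_i|)$, has false discovery rate at most $\alpha+Ce^{-cn}$.
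\end{corollary}

The bound $\omega_+$ can be replaced by a pilot sample. Suppose $S_0$ is computed from $n_0\ge d$ further observations. By (F4) below, $\Lambda=(\sqrt{n_0}+\sqrt d+x)^2S_0^{-1}$ satisfies $\Omega\preceq\Lambda$ with probability at least $1-e^{-x^2/2}$. On that event one may take $\omega_+=\|\Lambda\|$. One may also apply Theorem~\ref{forward} to the vectors $\Lambda^{1/2}X_k$ with $\omega_+=1$.

The reverse conversion holds for every ratio of $d$ to $n$.

\begin{theorem}\label{reverse}
Suppose Assumption {\rm(B)$'$} holds and $T\sim\cN(\Omega,\sigma^2)$. Then the law of the output of Algorithm~\ref{alg2} is within total variation $Ce^{-c(n+d)}$ of $N(0,\Omega^{-1})^{\otimes n}$.
\end{theorem}

We now turn to optimality. Let $\mathcal D\subset\Sym$ be any set of differential networks. Consider any action space and any measurable loss $\ell(\Delta,\cdot)$ with values in $[0,1]$. Let $\mathcal R_{n_1,n_2}$ be the minimax risk of randomized rules based on the two samples, over all pairs with $0\prec\Omega_1,\Omega_2\preceq\omega_+I$ and $\Omega_1-\Omega_2\in\mathcal D$. Let $\mathcal R^G(\sigma^2)$ be the minimax risk over $\Delta\in\mathcal D$ when a single matrix $T\sim\cN(\Delta,\sigma^2)$ is observed.

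\begin{theorem}\label{transfer}
Suppose both sample sizes satisfy {\rm(A)}, and $\|\Delta\|\le r<\omega_+/2$ for all $\Delta\in\mathcal D$. Put $n=\min(n_1,n_2)$ and
\[
\underline\sigma^2=(1-\eta)(\omega_+-2r)^2\Big(\frac1{n_1^+}+\frac1{n_2^+}\Big),\qquad
\overline\sigma^2=(1+\eta)\,\omega_+^2\Big(\frac1{n_1^-}+\frac1{n_2^-}\Big).
\]
Then
\[
\mathcal R^G(\underline\sigma^2)-Ce^{-cn}\ \le\ \mathcal R_{n_1,n_2}\ \le\ \mathcal R^G(\overline\sigma^2)+Ce^{-cn}.
\]
The upper bound does not need the restriction on $\|\Delta\|$.
\end{theorem}

The ratio $\overline\sigma/\underline\sigma$ is bounded in terms of $\eta$ and $r/\omega_+$. If $d/n\to0$ and $r/\omega_+\to0$, both variances are asymptotic to $\omega_+^2(1/n_1+1/n_2)$, apart from the factors $1\pm\eta$. In that case even the leading constant of the noise level is identified. For testing, take $\mathcal D=\mathcal D_0\cup\mathcal D_1$ with the zero--one loss. The alternative $\mathcal D_1$ may consist of sparse changes, dense changes, hubs or relabelled copies of any graph, separated in any norm. The null $\mathcal D_0$ may be composite.

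The next theorem shows that the cube roots in \eqref{npm} are not an artefact of our algorithms.

\begin{theorem}\label{sharp}
Fix $0<\omega_-<\omega_+$ and let $d/n\to\gamma\in[0,\infty)$. Define the error of a randomized map as the supremum, over $\omega_-I\preceq\Omega\preceq\omega_+I$, of the total variation distance between its output law and its target law. In each of the following cases there is $k_0<\infty$ such that, for all large $n$, every such map has error at least $n^{-k_0}$.

{\bf(a)} The map takes $n$ observations to $\cN(\Omega,\sigma^2)$, and $\omega_+^2/(n\sigma^2)\to\tau$ with $(1-\gamma^{1/3})_+^3<\tau<\infty$.

{\bf(b)} The map takes $\cN(\Omega,\sigma^2)$ to $n$ observations, and $\omega_-^2/(n\sigma^2)\to\tau$ with $0<\tau<(1+\gamma^{1/3})^3$.
\end{theorem}

Finally, sparsity does not extend Theorem~\ref{forward} to $d\gg n$, even if the error is only required to vanish.

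\begin{theorem}\label{large}
There is an absolute constant $c_0>0$ with the following property. Let $\kappa\ge1$, $\sigma^2\le\kappa/n$ and $d\ge\kappa n/c_0$. For every randomized estimator $\widehat\Omega$ there is an $\Omega$ with
\[
\TV\big(\cL(\widehat\Omega),\cN(\Omega,\sigma^2)\big)\ge c_0/\kappa .
\]
This $\Omega$ has unit diagonal, at most one edge, and $\|\Omega-I\|\le1/2$.
\end{theorem}

\section{Numerical illustration}

We report no simulations. The table evaluates the closed forms \eqref{npm}.
\begin{center}
\begin{tabular}{lccccc}
\toprule
$d/n$ & $1/1000$ & $1/125$ & $1/27$ & $1/8$ & $1/2$\\
\midrule
$n^-/n$ & 0.729 & 0.512 & 0.296 & 0.125 & 0.009\\
$n^+/n$ & 1.331 & 1.728 & 2.370 & 3.375 & 5.771\\
\bottomrule
\end{tabular}
\end{center}
Joint normality of all entries is costly when $d$ is a sizeable fraction of $n$. At the ratio $1/2$ used in the simulations of \cite{ZHZZ}, Algorithm~\ref{alg1} is a tool for determining rates rather than a competitive test.

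\section{Discussion}

For Gaussian data with $d\le(1-\eta)n$ and precision matrices with eigenvalues in a fixed interval $[\omega_-,\omega_+]$, the two-sample problem and the sequence model for $(\Omega_1,\Omega_2)$ can each be simulated from the other. The price is a constant factor in the noise level. The regime $d\gg n$, which \cite{XCC,ZHZZ} reach under sparsity, is not covered, and Theorem~\ref{large} shows that it cannot be covered in this form.

Theorem~\ref{sharp} concerns errors smaller than every power of $n$. We do not know the best constants when the error is only required to tend to zero. We also give no running-time guarantee for Algorithm~\ref{alg2}, and our proofs rely on the Wishart density.

\appendix
\section*{APPENDIX}

\section{Technical lemmas}

We use the following known facts.

\medskip\noindent\textbf{(F1)} (Gaussian isoperimetry \cite{Borell}.) Let $\mu$ be a Gaussian measure on a separable Banach space. Suppose the Borel set $E$ contains the sum of the Borel set $E'$ and the Cameron--Martin unit ball. Then $\Phi^{-1}(\mu(E))\ge\Phi^{-1}(\mu(E'))+1$.

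\medskip\noindent\textbf{(F2)} (Contraction theorem \cite{Caf}.) A probability measure on $\RR^k$ that has a log-concave density relative to $N(0,I_k)$ is the image of $N(0,I_k)$ under a $1$-Lipschitz map.

\medskip\noindent\textbf{(F3)} (Dyson's Brownian motion \cite{Dyson,AGZ}.) Let $Z_s$ be a Brownian motion in $\Sym$ with $Z_s\sim\cN(0,s)$. Let $Q_s$ be an independent standard Brownian motion in the $m\times m$ quaternion Hermitian matrices, normed by $(\sum_{a,b}|Q_{ab}|^2)^{1/2}$. Almost surely, for all $s>0$, the eigenvalues $x_i(s)$ of $A+Z_s$ are distinct, and so are the $m$ real eigenvalues $y_a(s)$ of $Q_s$. With independent standard Brownian motions $\xi_i,\xi'_a$,
\[
dx_i=\sqrt2\,d\xi_i+\sum_{j\ne i}\frac{ds}{x_i-x_j},\qquad dy_a=d\xi'_a+\sum_{b\ne a}\frac{2\,ds}{y_a-y_b}.
\]
Up to ordering, $y(t)$ has density $w_t$.

\medskip\noindent\textbf{(F4)} (Wishart matrices \cite{DS,AGZ}.) Let $S_0$ be Wishart with identity scale and $\nu$ degrees of freedom. If $\nu\ge d$ and $x>0$, each of the events
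\[
\lambda_{\min}(S_0)^{1/2}\le\sqrt\nu-\sqrt d-x,\qquad \lambda_{\max}(S_0)^{1/2}\ge\sqrt\nu+\sqrt d+x
\]
has probability at most $e^{-x^2/2}$. If $d/\nu\to\gamma>0$, the spectral distribution of $S_0/\nu$ tends to the Marchenko--Pastur law $\mathrm{MP}_\gamma$. Let $Z\sim\cN(0,\theta)$ be independent of $S_0$, and let $(\nu,\theta,d)/n\to(\bar\nu,\bar\theta,\gamma)\in(0,\infty)^3$. Then $d^{-1}\E\tr\{(S_0+Z)/n\}^k$ tends to the $k$th moment of the law with $R$-transform
\begin{equation}\label{Rtr}
u\mapsto\bar\nu/(1-\gamma u)+\gamma\bar\theta u .
\end{equation}

The first lemma says that a Gaussian event with a relatively light boundary layer has probability close to one.

\begin{lemma}\label{layer}
Let $\Gamma$ be a function of a Gaussian element that is $L$-Lipschitz for the Cameron--Martin norm. Put $p=\PP(\Gamma>0)$ and $p'=\PP(\Gamma>L)$. Then $p(1-p)\le2(p-p')$.
\end{lemma}

For $A\succ0$, define
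\begin{equation}\label{gdef}
g(A)=\int_0^{\lambda_{\min}(A)}\Big(1-t\Big[\frac{2m}{z^2}+\tr(A-zI)^{-2}\Big]\Big)_+dz ,
\end{equation}
and put $g(A)=0$ otherwise. The function $g$ is continuous and is nondecreasing in each eigenvalue of $A$. The next lemma is the basis of both conversions. It says that $(\det A)^m$ is, up to a small relative error, a Gaussian average of the positive function $h$.

\begin{lemma}\label{key}
For all $m\ge1$, $t>0$ and $A\succ0$,
\[
1-4(d+2m)\exp\{-g(A)^2/(64t)\}\ \le\ \rho(A)\ \le\ 1 .
\]
\end{lemma}

\begin{lemma}\label{wishgap}
Suppose {\rm(A)} and {\rm(B)} hold with $\omega_+=1$, and let $m,t,S$ be as in Algorithm~\ref{alg1}. Then $\PP\{g(S-\sqrt{2t}\,I)\le cn\}\le Ce^{-cn}$.
\end{lemma}

\begin{lemma}\label{mass}
For all $m\ge1$, $t>0$ and $T\in\Sym$, the integral $J(T)=\int k(T,X)\,dX$ is finite and at least one.
\end{lemma}

The lemmas are proved in Appendix C.

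\section{Proof of Theorems}

\subsection{Proof of Theorem \ref{forward} and Corollary \ref{size}}

Multiplying $(S,Z,y)$ by $\omega_+$ and $t$ by $\omega_+^2$ leaves the algorithm unchanged in form. We may therefore take $\omega_+=1$, and then $t\le n$.

\textbf{Step (i).} Let $\mathcal G=\{A:g(A)>cn\}$, with $c$ from Lemma~\ref{wishgap}. This set is open and is increasing for the order $\preceq$. Hence $\Gamma(A)=\sup\{x:A-xI\in\mathcal G\}$ is $1$-Lipschitz in the spectral norm, and $\{\Gamma>0\}=\mathcal G$. Lemmas~\ref{key} and \ref{wishgap} give numbers $\delta_1,\delta_2\le Ce^{-c'n}$, with $c'$ depending only on $\eta$, such that
\[
\rho\le1\text{ everywhere},\qquad \rho\ge1-\delta_1\text{ on }\mathcal G,\qquad \PP\{\Gamma(S)\le\sqrt{2t}\}\le\delta_2 .
\]
We may assume $\delta_1,\delta_2<1$.

\textbf{Step (ii).} Let $\mu=\cN(t\Omega,t)$. By \eqref{factor}, the law of $(R,Z)$ is $\rho(R-Z)\,\pi(dR)\,\mu(dZ)$ for a positive measure $\pi$. Put
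\[
p(R)=\mu\{Z:\Gamma(R-Z)>0\},\qquad p'(R)=\mu\{Z:\Gamma(R-Z)>\sqrt{2t}\}.
\]
The Cameron--Martin norm of $\mu$ is $\|\cdot\|_F/\sqrt{2t}$, so Lemma~\ref{layer} gives $p(1-p)\le2(p-p')$. By Step (i),
\[
1-\delta_2\le\int p\,d\pi\le\frac1{1-\delta_1},\qquad (1-\delta_1)\int(p-p')\,d\pi\le\delta_2 .
\]
For a Borel set $E$ and any $R$,
\[
\mu\{Z\in E:R-Z\in\mathcal G\}\ge\{\mu(E)-(1-p)\}_+\ge p\,\mu(E)-p(1-p).
\]
Therefore
\[
\PP(Z\in E)\ge(1-\delta_1)\int\{p\,\mu(E)-2(p-p')\}\,d\pi\ge\mu(E)-\delta_1-3\delta_2 .
\]
Since $E$ is arbitrary, $\TV(\cL(Z),\mu)\le\delta_1+3\delta_2$. Dividing $Z$ by $t$ proves the theorem.

For the corollary, the two estimators are independent, so their errors in total variation add. It remains to consider an exactly normal $W$. Under $\mathbf H_0$ the variables $N_{\rm ad}^0,\dots,N_{\rm ad}^B$ are exchangeable, so $\PP(\widehat P_{\rm ad}\le\alpha)\le\alpha$. The entrywise $P$-values are independent, so the false discovery rate is at most $\alpha$ by \cite{BenH}. The rejection indicator and the false discovery proportion lie in $[0,1]$, so their expectations change by at most the total variation distance. \qed

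\subsection{Proof of Theorem \ref{reverse}}

By scaling, take $\omega_-=1$. Write $T=\Omega+Z$ with $Z\sim\cN(0,t)$. Completing the square gives
\[
\varphi_t(Z)\exp(-\langle Z,S\rangle/2-t\|S\|_F^2/4)=\varphi_t(Z+tS).
\]
Hence, for fixed $X$,
\[
\E\,k(T,X)=(2\pi)^{-dm}e^{-\langle\Omega,S\rangle/2}\,\Psi(\Omega)=f_\Omega(X)/\rho(\Omega),
\]
where $f_\Omega$ is the density of $2m$ independent $N(0,\Omega^{-1})$ columns. The matrix drawn by the algorithm has density $\E\{k(T,X)/J(T)\}$. By Lemma~\ref{mass} this is at most $f_\Omega(X)/\rho(\Omega)$. Its total variation distance from $f_\Omega$ is thus at most $1-\rho(\Omega)$.

Let $\alpha=(2m)^{1/3}$, $\beta=d^{1/3}$ and $z_0=\alpha/(\alpha+\beta)$. We may assume that $n+d$ is large, so that (B)$'$ gives $t(\alpha+\beta)^3\le1-\eta/2$. Put $\epsilon=\eta/8$. On the interval $[(1-\epsilon)z_0,\ z_0+\epsilon(1-z_0)]$, which has length $\epsilon$,
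\[
t\Big[\frac{2m}{z^2}+\frac d{(1-z)^2}\Big]\le\frac{t(\alpha+\beta)^3}{(1-\epsilon)^2}\le1-\frac\eta4 .
\]
Thus $g(\Omega)\ge g(I)\ge\eta^2/32$. Since $1/t\ge n+d$, Lemma~\ref{key} completes the proof. \qed

\subsection{Proof of Theorem \ref{transfer}}

For the upper bound, run Algorithm~\ref{alg1} with $\sigma_j^2=(1+\eta)\omega_+^2/n_j^-$. By Theorem~\ref{forward}, $\widetilde\Omega_1-\widetilde\Omega_2$ is within $Ce^{-cn}$ of $\cN(\Delta,\overline\sigma^2)$. Any rule for the sequence model can be applied to it.

For the lower bound, put $v_j=(1-\eta)(\omega_+-2r)^2/n_j^+$ and $v=v_1+v_2=\underline\sigma^2$. Given $T\sim\cN(\Delta,v)$, draw an independent $U\sim\cN(0,v_1v_2/v)$ and set
\[
T_1=(\omega_+-r)I+\frac{v_1}vT+U,\qquad T_2=(\omega_+-r)I-\frac{v_2}vT+U .
\]
These matrices are jointly Gaussian and uncorrelated, and $T_j\sim\cN(\Omega_j,v_j)$ with
\[
\Omega_1=(\omega_+-r)I+\frac{v_1}v\Delta,\qquad \Omega_2=(\omega_+-r)I-\frac{v_2}v\Delta .
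\]
Both spectra lie in $[\omega_+-2r,\omega_+]$, and $\Omega_1-\Omega_2=\Delta$. By Theorem~\ref{reverse}, Algorithm~\ref{alg2} turns $(T_1,T_2)$ into the two samples with error at most $Ce^{-cn}$. Every two-sample rule therefore yields a rule based on $T$ whose maximal risk is larger by at most $Ce^{-cn}$. \qed

\subsection{Proof of Theorem \ref{sharp}}

Call a quantity \emph{negligible} if it is $O(n^{-k})$ for every $k$. If the theorem fails, there are maps with negligible error along a subsequence. Choose $\omega\in(\omega_-,\omega_+)$ close to $\omega_+$ in case (a) and close to $\omega_-$ in case (b), and rescale so that $\omega=1$. The parameter set now contains a spectral ball around $I$. With $t=\sigma^{-2}$, the limit of $t/n$, which we again call $\tau$, satisfies the same strict inequality as before.

Let $S$ be the scatter matrix of the $n$ vectors, and let $Z$ be $t$ times the Gaussian matrix. In case (a), $S$ comes from the input and $Z$ from the output. In case (b) the roles are exchanged. We replace the output matrix by zero when its Frobenius norm exceeds $n^3$. Its moments of each fixed order then differ negligibly from those of the target law.

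\textbf{Step (i): mixed moments.} Consider case (a). Let $f$ be a monomial of fixed degree in the entries of $Z$, and let $\|V'\|_F\le n^{-2}$. A change of measure gives
\[
\E_I\{f(Z)e^{\langle V',S\rangle}\}=\det(I-2V')^{-n/2}\,\E_{I-2V'}f(Z).
\]
Up to a negligible error, the last expectation may be taken under $\cN(t(I-2V'),t)$. After this replacement, the derivatives in $V'$ of both sides, of any fixed order, are bounded on the ball by a power of $n$. Take finite differences with step $n^{-j}$, where $j$ is arbitrarily large. It follows that the derivatives of the two sides at $V'=0$ also differ negligibly. So, under $\Omega=I$, the mixed moments of $(Z,S)$ of each fixed order agree, uniformly and up to negligible errors, with the derivatives at the origin of
\[
(V,V')\mapsto\det(I-2V')^{-n/2}\exp\{t\langle V,I-2V'\rangle+t\|V\|_F^2\}.
\]
Here $V$ is dual to $Z$ and $V'$ to $S$. In case (b) we start from
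\[
\E_I\{f(S)e^{\langle V,Z\rangle}\}=\exp(t\tr V+t\|V\|_F^2)\,\E_{I+2V}f(S).
\]
The same argument leads to the function
\[
(V,V')\mapsto\exp(t\tr V+t\|V\|_F^2)\det(I+2V)^{n/2}\det(I+2V-2V')^{-n/2}.
\]

Put $\varepsilon=1$ in case (a) and $\varepsilon=-1$ in case (b), and let $H=\varepsilon(S+Z-tI)$. Setting $V'=V$ shows that the moments of $H$ agree, up to negligible errors, with the derivatives at zero of
\begin{equation}\label{formal}
\det(I-2V)^{-\nu/2}\exp(\theta\|V\|_F^2),\qquad(\nu,\theta)=(\varepsilon n,-\varepsilon t).
\end{equation}
In particular $\mathrm{Var}(H_{11})=2\varepsilon(n-t)+o(1)$. If $\gamma=0$ this is eventually negative, a contradiction. From now on $\gamma>0$.

\textbf{Step (ii): the spectral law of $H$.} For $\nu\in\mathbb N$ and $\theta>0$, the function \eqref{formal} is the moment generating function of the matrix $S_0+Z$ in (F4). By Wick's formula, $\E\tr(S_0+Z)^k$ is a polynomial in $(\nu,\theta,d)$. By (F4) it has degree $k+1$, and \eqref{Rtr} determines its leading homogeneous part. The derivatives of \eqref{formal} at zero are polynomials in $(\nu,\theta)$, so the same formula holds when $\nu$ or $\theta$ is negative.

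Hence $d^{-1}\E\tr(H/n)^k$ converges for each $k$. The limits are the moments associated with \eqref{Rtr} at $(\bar\nu,\bar\theta)=(\varepsilon,-\varepsilon\tau)$, and they grow at most geometrically in $k$. As limits of moments of probability measures, they are the moments of a compactly supported probability measure $\mu$. Near infinity, the Cauchy transform $G_\mu(z)=\int(z-x)^{-1}\mu(dx)$ is the inverse of
\[
K(u)=\frac1u+\varepsilon\Big(\frac1{1-\gamma u}-\gamma\tau u\Big).
\]

\textbf{Step (iii): no such measure exists.} Elementary calculus gives
\[
\sup_{u<0}\Big\{\frac\gamma{(1-\gamma u)^2}-\frac1{u^2}\Big\}=\gamma(1-\gamma^{1/3})_+^3,\qquad
\inf_{0<u<1/\gamma}\Big\{\frac\gamma{(1-\gamma u)^2}+\frac1{u^2}\Big\}=\gamma(1+\gamma^{1/3})^3 .
\]
Thus $K'<0$ on $(-\infty,0)$ in case (a), and on $(0,1/\gamma)$ in case (b). In each case $K$ maps that interval onto $\RR$. Its inverse is therefore real analytic on all of $\RR$, and it agrees with $G_\mu$ on a half-line.

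Take a compact interval that contains the support of $\mu$ in its interior and overlaps this half-line. The inverse extends holomorphically to a thin rectangle around the interval. By the identity theorem, it equals $G_\mu$ on the upper half of the rectangle. So $\operatorname{Im}G_\mu(x+i\delta)\to0$ uniformly on the interval as $\delta\downarrow0$. Stieltjes inversion gives $\mu=0$, a contradiction. \qed

\subsection{Proof of Theorem \ref{large}}

All constants in this proof are absolute. Put $\theta=c_1/\sqrt{\kappa n}$ with $c_1\le1/4$, and let $\Omega^{ij}=I+\theta(e_ie_j^\top+e_je_i^\top)$ for $i\ne j$. Let $\delta$ be the largest total variation error of $\widehat\Omega$ at these matrices and at $I$.

Let $A$ have zero diagonal and entries $A_{ij}=\operatorname{sign}\widehat\Omega_{ij}$. Replace $A$ by zero if $\|A\|>C_1\sqrt d$. For large $C_1$, the usual net bound for random sign matrices shows that this replacement has probability at most $2e^{-d}$ under each Gaussian target law. Under the target for $I$, the mean of $A_{ij}$ is zero by symmetry. Also $\theta/\sigma\ge c_1/\kappa$, and $2\Phi(x)-1\ge x/2$ on $[0,1]$. Therefore
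\begin{equation}\label{low}
\E_{\Omega^{ij}}A_{ij}-\E_IA_{ij}\ge c_1/(2\kappa)-2e^{-d}-4\delta .
\end{equation}

The likelihood ratio of $\Omega^{ij}$ to $I$ is $L_{ij}=(1-\theta^2)^{n/2}e^{-\theta S_{ij}}$. Since $\E_Ie^{xS_{ij}}=(1-x^2)^{-n/2}$ and $n\theta^2\le1/16$, Taylor's formula gives $\E_I|L_{ij}-1+\theta S_{ij}|\le C_2n\theta^2$. Moreover $|\langle A,S\rangle|\le C_1\sqrt d\,\tr S$. The average over $i\ne j$ of the left side of \eqref{low} is thus at most
\[
\frac{\theta C_1\sqrt d\cdot nd}{d(d-1)}+C_2n\theta^2\le\frac{c_1}\kappa\big(2C_1\sqrt{c_0}+C_2c_1\big).
\]
Choose $c_1$, and then $c_0\le c_1/32$, so small that the bracket is at most $1/4$. Since $2e^{-d}\le2c_0/\kappa\le c_1/(8\kappa)$, we obtain $\delta\ge c_1/(32\kappa)\ge c_0/\kappa$. \qed

\section{Proof of Lemmas}

\subsection{Two auxiliary lemmas}

Write $G_a=(R-y_aI)^{-1}$ and $G=\sum_aG_a$. We use the resolvent identity
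\begin{equation}\label{res}
G_a-G_b=(y_a-y_b)G_aG_b .
\end{equation}
Sums over $a\ne b$ or $i\ne j$ with both indices free run over ordered pairs.

\begin{lemma}\label{mart}
With the processes of {\rm(F3)}, $M_s=F(A+Z_s,y(s))$ is a martingale, and $M_0=(\det A)^m$.
\end{lemma}

\begin{proof}
For symmetric $V$ we have $dZ\,V\,dZ=\{V+(\tr V)I\}\,ds$, and $\langle V,Z\rangle$ has quadratic variation $2\tr V^2\,ds$. The generator of $Z$, applied to $F$ and divided by $F$, therefore equals
\[
\tr G^2-\tfrac12\sum_a\{\tr G_a^2+(\tr G_a)^2\}.
\]
Next, $\partial_{y_a}F=-F\tr G_a$ and $\partial_{y_a}^2F=F\{(\tr G_a)^2-\tr G_a^2\}$. By \eqref{res}, the generator of $y$ contributes
\[
\tfrac12\sum_a\{(\tr G_a)^2-\tr G_a^2\}-\sum_{a\ne b}\tr(G_aG_b).
\]
The two expressions sum to zero. Since $F$ is a symmetric polynomial in $y$, the variable $M_s$ is a polynomial in the entries of $(Z_s,Q_s)$. The generator annihilates this polynomial on a dense set, and hence everywhere. It\^o's formula shows that $M$ is a martingale.
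\end{proof}

\begin{lemma}\label{ode}
Let $q_1,\dots,q_{m+d}>0$. From any strictly increasing initial configuration, the system
\[
\dot{\bar p}_i=\sum_{j:j\ne i}\frac{q_j}{\bar p_i-\bar p_j}
\]
has a global, strictly increasing solution. For $0\le s\le t$,
\[
\bar p_{m+1}(s)-\bar p_m(s)\ge\int_{\bar p_m(0)}^{\bar p_{m+1}(0)}\{1-tv_0(z)\}_+\,dz,\qquad v_0(z)=\sum_i\frac{q_i}{\{z-\bar p_i(0)\}^2}.
\]
\end{lemma}

\begin{proof}
The sum $\sum_iq_i\bar p_i^2$ grows linearly in time, and $\sum_{i<j}q_iq_j\log(\bar p_j-\bar p_i)$ is nondecreasing. This excludes explosion and collision.

By convexity, the points $z_0\in(\bar p_m(0),\bar p_{m+1}(0))$ with $tv_0(z_0)<1$ form an interval. From such a point, solve $\dot z=\sum_iq_ia_i$, where $a_i=1/(z-\bar p_i)$. Put $v=\sum_iq_ia_i^2$. Since $1/(\bar p_i-\bar p_j)=a_ia_j/(a_i-a_j)$,
\[
\dot z-\dot{\bar p}_i=q_ia_i-\sum_{j:j\ne i}\frac{q_ja_j^2}{a_i-a_j}.
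\]
Symmetrizing in $i$ and $j$ gives
\[
\dot v=-2\sum_iq_ia_i^3(\dot z-\dot{\bar p}_i)=-2\sum_iq_i^2a_i^4+\sum_{i\ne j}q_iq_ja_i^2a_j^2\le v^2 .
\]
Hence $v(s)\le v_0(z_0)/\{1-sv_0(z_0)\}$. In particular $z(s)$ stays strictly between $\bar p_m(s)$ and $\bar p_{m+1}(s)$ up to time $t$. Moreover
\[
\frac{\partial z(s)}{\partial z_0}=\exp\Big(-\int_0^sv\Big)\ge1-sv_0(z_0).
\]
Integrating over $z_0$ proves the lemma.
\end{proof}

\subsection{Proof of Lemma \ref{layer}}

The claim is clear if $p'=0$ or $p=1$. Otherwise (F1) gives $\Phi^{-1}(p)\ge\Phi^{-1}(p')+1$. The derivative of $\log\{\Phi/(1-\Phi)\}$ at $x$ is at least $\Phi'(x)/\Phi(-|x|)\ge\sqrt{2/\pi}>\log2$. Thus $p(1-p')\ge2p'(1-p)$, that is, $p'(1-p)\le p-p'$. Adding the inequality $(p-p')(1-p)\le p-p'$ proves the claim. \qed

\subsection{Proof of Lemma \ref{key}}

\textbf{Step (i): $\rho$ is a probability.} Use the processes of (F3) and the martingale of Lemma~\ref{mart}. Put
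\[
\Gamma_s=\gap(A+Z_s,y(s)),\qquad \Gamma=\min_{0\le s\le t}\Gamma_s .
\]
Then $\Gamma_0>0$, and $M$ vanishes at the first time when $\Gamma_s=0$. Optional stopping and \eqref{hdef} give
\[
\E[M_t1\{\Gamma>0\}]=(\det A)^m,\qquad \E[M_t1\{\Gamma_t>0\}]=\Psi(A).
\]
Let $\PP^*$ have density $M_t1\{\Gamma_t>0\}/\Psi(A)$ with respect to $\PP$. Then $\rho(A)=\PP^*(\Gamma>0)\le1$. Let $\QQ=\PP^*(\,\cdot\mid\Gamma>0)$. Its density process with respect to $\PP$ is $M/M_0$, stopped at the first zero.

\textbf{Step (ii): reduction to $\QQ$.} Write $Z_s=(s/t)Z_t+Z_s^\circ$ and $Q_s=(s/t)Q_t+Q_s^\circ$. The density of $\PP^*$ depends only on the endpoints. Under $\PP^*$, the processes $Z^\circ$ and $Q^\circ$ are therefore still Brownian bridges, independent of each other and of the endpoints. The law of $Q^\circ$ is invariant under quaternion unitary conjugation. So, in computing the law of $\Gamma$, we may replace $Q_t$ by $\operatorname{diag}y(t)$.

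Under $\PP^*$, the pair $(Z_t/\sqrt{2t},\,y(t)/\sqrt t)$ has a log-concave density relative to the standard normal law. Indeed, $\prod_{a<b}(y_b-y_a)^4F(A+Z,y)$ is log-concave on the convex set $\{y_1<\dots<y_m<\lambda_{\min}(A+Z)\}$. By (F2), this pair is a $1$-Lipschitz image of a standard normal vector. Hence $\Gamma$ is a function of a Gaussian element, which consists of that vector and the two bridges.

Linear paths are orthogonal to bridge paths in the Cameron--Martin space. A shift of norm one therefore changes $Z_s$ by at most $\sqrt{2t}\,\alpha_1$ and $Q_s$ by at most $\sqrt t\,\alpha_2$, uniformly in $s$, for some $\alpha_1^2+\alpha_2^2\le1$. Extreme eigenvalues are $1$-Lipschitz, so $\Gamma$ is $\sqrt{3t}$-Lipschitz. Lemma~\ref{layer}, divided by $p=\rho(A)$, yields
\begin{equation}\label{toQ}
1-\rho(A)\le2\,\QQ(\Gamma\le\sqrt{3t}).
\end{equation}

\textbf{Step (iii): the gap under $\QQ$.} List $y_1,\dots,y_m,x_1,\dots,x_d$ as $p_1<\dots<p_{m+d}$. Give weight $q_i=2$ to the first $m$ points and $q_i=1$ to the others. By Girsanov's theorem, passing to $\QQ$ adds the drift $2\partial_{x_i}\log F$ to $x_i$ and the drift $\partial_{y_a}\log F$ to $y_a$. Thus, with independent $\QQ$-Brownian motions $\xi_i$,
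\[
dp_i=\sqrt{2/q_i}\,d\xi_i+\sum_{j:j\ne i}\frac{q_j}{p_i-p_j}\,ds .
\]
Fix $\epsilon\in(0,t)$. Start the system of Lemma~\ref{ode} at time $\epsilon$ from $\bar p(\epsilon)=p(\epsilon)$. Put $e_i=p_i-\bar p_i$, $f(x)=\cosh(\beta x)$ and $\Upsilon=\sum_iq_if(e_i)$. By It\^o's formula, the drift of $\Upsilon$ is
\[
-\sum_{i<j}q_iq_j\frac{\{f'(e_i)-f'(e_j)\}(e_i-e_j)}{(p_i-p_j)(\bar p_i-\bar p_j)}+\sum_if''(e_i)\le\beta^2\Upsilon .
\]
The inequality holds because $f$ is convex and the two configurations are in the same order. So $e^{-\beta^2(s-\epsilon)}\Upsilon_s$ is a nonnegative supermartingale that starts at $d+2m$. The maximal inequality, with $\beta=x/(2t)$, gives
\[
\QQ\Big(\max_i\max_{\epsilon\le s\le t}|e_i(s)|\ge x\Big)\le2(d+2m)e^{-x^2/(4t)}.
\]
As $\epsilon\downarrow0$, the integral in Lemma~\ref{ode} tends to $g(A)$ by bounded convergence, and $\min_{\epsilon\le s\le t}\Gamma_s\to\Gamma$. Taking $x=g(A)/4$ and using Fatou's lemma, we obtain
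\[
\QQ\{\Gamma<g(A)/2\}\le2(d+2m)\exp\{-g(A)^2/(64t)\}.
\]
If $g(A)>2\sqrt{3t}$, this and \eqref{toQ} prove the lemma. Otherwise the lower bound in the lemma is negative, and there is nothing to prove. \qed

\subsection{Proof of Lemma \ref{wishgap}}

Write $S=\Omega^{-1/2}S_0\Omega^{-1/2}$, where $S_0$ has identity scale and $n$ or $n-1$ degrees of freedom. Since $\Omega\preceq I$, each ordered eigenvalue of $S$ is at least the corresponding eigenvalue of $S_0$. We may thus take $S=S_0$. It suffices to show that every admissible sequence with $n\to\infty$ has a subsequence along which the bound holds with some constants. So assume $d/n\to\gamma\in[0,1-\eta]$. Then
\[
\limsup t/n\le\tau:=(1-\gamma^{1/3})^3/(1+\eta).
\]

For $0<z<(1-\sqrt\gamma)^2$, put
\[
V(z)=\frac{1-\gamma}{z^2}+\gamma\int\frac{\mathrm{MP}_\gamma(dx)}{(x-z)^2},
\]
where the second term is absent if $\gamma=0$. We claim that $\tau V(z_0)<1$ for some $z_0$ in this interval. If $\gamma=0$, take $z_0$ close to one. If $\gamma>0$, then $V=-u'$, where $u$ is the Cauchy transform of $(1-\gamma)\delta_0+\gamma\mathrm{MP}_\gamma$. By the Marchenko--Pastur equation, $u$ maps the interval onto $(1/(1-\sqrt\gamma),\infty)$, with inverse $z=1/u-\gamma/(u-1)$. Hence
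\[
\frac1{V(z)}=\frac1{u^2}-\frac\gamma{(u-1)^2}.
\]
At the admissible value $u=1/(1-\gamma^{1/3})$ this equals $(1-\gamma^{1/3})^3$, which proves the claim.

By continuity, there is $\epsilon\in(0,z_0)$ such that $z_0+3\epsilon<(1-\sqrt\gamma)^2$ and
\[
\tau\Big\{\frac{1-\gamma}{(z_0-\epsilon)^2}+\gamma\int f\,d\mathrm{MP}_\gamma\Big\}<1-3\epsilon,\qquad f(x)=\{\max(x-z_0-\epsilon,\epsilon)\}^{-2}.
\]
By (F4), $\lambda_{\min}(S_0)\ge(z_0+2\epsilon)n$ outside an event of exponentially small probability. The function $x\mapsto f(x^2)$ is bounded and Lipschitz. So $n^{-1}\tr f(S_0/n)$ is an $O(1/n)$-Lipschitz function of the underlying standard normal entries, and its mean tends to $\gamma\int f\,d\mathrm{MP}_\gamma$. By Gaussian concentration, it exceeds this limit by $\epsilon$ with exponentially small probability.

For large $n$ we have $\sqrt{2t}\le\epsilon n$. Outside the two exceptional events, the integrand that defines $g(S-\sqrt{2t}\,I)$ then exceeds $\epsilon$ on $[(z_0-\epsilon)n,z_0n]$. Hence $g(S-\sqrt{2t}\,I)>\epsilon^2n$. \qed

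\subsection{Proof of Lemma \ref{mass}}

We show that $J(T+rI)$ is nonincreasing in $r$, and that its limit as $r\to\infty$ is at least one. With $S=XX^\top$ and $R=T+tS$, write
\[
J(T)=\int_{\gap(R,y)>0}\Xi\,dX\,dy,\qquad
\Xi=(2\pi)^{-dm}e^{-\langle T,S\rangle/2-t\|S\|_F^2/4}F(R,y)\,w_t(y).
\]
The function $\Xi$ is a polynomial times an exponential that decays at least at a Gaussian rate. So $J$ is finite. Also $\Xi$ vanishes where $\gap=0$, and we may differentiate under the integral:
\begin{equation}\label{Jder}
\frac d{dr}J(T+rI)\Big|_{r=0}=\int_{\gap>0}\big(\tr G-\tfrac12\tr S\big)\,\Xi\,dX\,dy .
\end{equation}

\textbf{Step (i): the integrand is a divergence.} Let $v$ be the vector field with components $v_X=GX$ and $v_a=-t\tr(G_aS)$. Abbreviate
\[
P_1=\sum_a\tr G_a\,\tr(G_aS),\qquad P_2=\sum_a\tr(G_a^2S),\qquad P_3=\sum_ay_a\tr(G_aS).
\]
A variation $\delta X$ changes $G_a$ by $-tG_a(\delta X\,X^\top+X\,\delta X^\top)G_a$. Also $\partial_{y_a}G_a=G_a^2$. Hence
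\[
\dv_Xv_X=2m\tr G-tP_1-tP_2,\qquad\sum_a\partial_{y_a}v_a=-tP_2 .
\]
Next,
\[
\nabla_X\log\Xi=-RX+2tGX,\qquad \partial_{y_a}\log\Xi=-\tr G_a-\frac{y_a}t+\sum_{b:b\ne a}\frac4{y_a-y_b}.
\]
Using $G_aR=I+y_aG_a$ and \eqref{res}, we find
\begin{align*}
v_X\cdot\nabla_X\log\Xi&=-m\tr S-P_3+2t\tr(G^2S),\\
\sum_av_a\,\partial_{y_a}\log\Xi&=tP_1+P_3-2t\{\tr(G^2S)-P_2\}.
\end{align*}
Adding the four terms gives $\dv(\Xi v)=(2m\tr G-m\tr S)\,\Xi$.

\textbf{Step (ii): the flux points inward.} Where $\gap>0$, each $G_a$ is positive definite, so $v_a\le0$. Along $v$, the matrix $R$ moves with velocity $t(GS+SG)$. Every unit eigenvector $e$ of $R$ is an eigenvector of $G$, so
\[
e^\top(GS+SG)e=2(e^\top Ge)(e^\top Se)\ge0 .
\]
Thus the locally Lipschitz function $\gap$ satisfies $v\cdot\nabla\gap\ge0$ almost everywhere on $\{\gap>0\}$. Let $\chi_\epsilon$ be smooth and nondecreasing, equal to $0$ on $(-\infty,\epsilon]$ and to $1$ on $[2\epsilon,\infty)$. Since $FG_a$ is a polynomial, the field $\Xi v$ is smooth and rapidly decreasing. Integration by parts gives
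\[
\int\chi_\epsilon(\gap)\,\dv(\Xi v)=-\int\chi_\epsilon'(\gap)\,\Xi\ v\cdot\nabla\gap\le0 .
\]
Letting $\epsilon\downarrow0$ shows that \eqref{Jder} is nonpositive for every $T$.

\textbf{Step (iii): the limit.} In $J(T+rI)$, substitute $X=X'/\sqrt r$. By dominated convergence, $r^{-dm}h(rI+A_r)\to1$ for any bounded family $A_r$. The integrand therefore tends pointwise to $(2\pi)^{-dm}e^{-\|X'\|_F^2/2}$, which integrates to one. Monotonicity and Fatou's lemma give $J(T)\ge\lim_{r\to\infty}J(T+rI)\ge1$. \qed

\end{document}
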